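\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{When Must a Label-Setting Shortest Path Algorithm Sort? Nearly Tight Bounds on Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study shortest path algorithms that are label-setting, in the sense that they read the weight of an edge only after the distance to its tail is final. Such algorithms need no heap on acyclic graphs. We determine how far this saving extends, measured in comparisons.

The answer depends on the {\em spoke number} $\kappa$. This is the largest $k$ such that the graph has, as a directed minor, a two-way star whose $k$ leaves are all entered from the source. Cai showed, in a related model, that such a star forces sorting. We prove the converse. On every directed graph with $n$ vertices and $e$ edges, a deterministic label-setting algorithm makes $O(n\log(\kappa+2))+e\,2^{O(\log^* n)}$ comparisons. Its other work is polynomial. For every $k\ge2$, some sparse graphs with spoke number $k$ require $\Omega(n\log k)$ comparisons. Hence every minor-closed class either admits label-setting with almost linearly many comparisons or contains sparse graphs that require $\Omega(n\log n)$. On subdivided graphs, the lower bounds also cover algorithms that look a constant number of edges ahead, such as those of Garg and of Crauser, Mehlhorn, Meyer, and Sanders.
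\end{abstract}

\section{Introduction}

In the single source shortest path (SSSP) problem we are given a directed graph with $n$ vertices, $e$ edges and positive edge weights. The goal is to compute the distance $cost[x]$ from a source $s$ to every vertex $x$. Dijkstra's algorithm \cite{dijkstra} fixes the vertices in sorted order, which takes $O(e+n\log n)$ comparisons with a Fibonacci heap \cite{ft}. On an acyclic graph the vertices can be fixed in topological order, and $O(e)$ comparisons suffice.

Garg \cite{garg} combines these two methods. His algorithms $SP_1$, $SP_2$ and $SP_3$ fix a vertex without a heap extraction when its predecessors, or lower bounds obtained from nearby edges, show that its label is final. He proves an $O(e)$ bound for $SP_1$ and $SP_2$ on acyclic graphs, and argues that the gain persists on graphs that are close to acyclic. This raises a question about all rules for fixing vertices: on which graphs can any of them avoid sorting?

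One obstacle is known. Let $B_k$ have a source $s$, a {\em hub} $r$ and {\em spokes} $x_1,\ldots,x_k$, with edges $(s,x_i)$, $(x_i,r)$ and $(r,x_i)$. Any spoke might improve any other through the hub, so the spokes must be fixed in sorted order. Cai \cite{cai} proves a lower bound of $\log k!$ comparisons for this graph with the extra edge $(s,r)$. His bound applies to all comparison-addition programs that use the minimum number of additions.

Our main result is that this is the only obstacle, up to a factor $2^{O(\log^* n)}$. Let $\kappa$ be the largest $k$ such that $B_k$ is a minor of the input graph, in the directed sense of Section~\ref{sec:minor}. We give a deterministic label-setting algorithm $LS$ that makes
\[
O(n\log(\kappa+2))+e\,2^{O(\log^* n)}
\]
comparisons without knowing $\kappa$. We also prove lower bounds. Write $\log^{(i)}$ for the $i$-fold iterated logarithm. For fixed $i$ and $\max(2,\log^{(i)}n)\le k\le n-2$, the optimal worst case number of comparisons for label-setting on sparse graphs with $\kappa\le k$ is $\Theta(n\log k)$.

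Closeness to an acyclic graph is therefore not what decides the cost. Adding one edge to an acyclic graph can raise $\kappa$ from $0$ to $n-3$. On the other hand, a directed path with any set of backward edges, entered from the source at any set of vertices, has $\kappa\le2$.

Our results have two restrictions. First, we count comparisons and not running time. Algorithm $LS$ also does polynomial work on the unweighted graph. Second, the bounds match in the worst case over graphs with a given spoke number. For an individual graph our lower bound is $\log\kappa!$, which can be much smaller than the upper bound.

There is a line of work on shortest paths in nearly acyclic graphs. Takaoka \cite{takaoka} obtains $O(e+n\log c)$ time, where $c$ is the size of the largest strong component. Stefansson, Biggar and Johansson \cite{sbj} use dominators to replace $c$ by the {\em nesting width}. We show that $\kappa$ is always smaller than the nesting width, and can be at most $2$ when the nesting width is $n$. Haeupler et al.\ \cite{hhrtt} show that Dijkstra's algorithm can be made optimal on every graph when the output is the sorted order of distances. We do not require this order. Pettie \cite{pettie} proves a sorting lower bound for algorithms that follow a component hierarchy.

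Recent algorithms beat Dijkstra's running time on all sparse directed graphs \cite{dmmsy,dmsy,gz}. The best bound among them is $O(n\sqrt{\log n}(\log\log n)^{1/4})$, and undirected graphs admit almost linear time \cite{ghm}. These algorithms are not label-setting in our sense. On sparse directed graphs with $\log(\kappa+2)=O(\sqrt{\log n})$, the number of comparisons and additions made by $LS$ is below these directed bounds, although $LS$ relaxes each edge at most once.

The data structure problem that we meet is to maintain the minimum of each part of a set that keeps splitting. Gabow's split-findmin structure \cite{gabow} does this when the parts are intervals of one list known in advance. Berendsohn \cite{berendsohn} does it optimally for the components of an undirected forest with keys that never change. In our setting keys arrive online, and we can compute a useful list only for vertices that have already been discovered.

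In summary, Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:order} shows that discovered vertices can be listed so that every future strong component occupies $O(\kappa^2+1)$ intervals of the list. Section~\ref{sec:filter} turns such lists into a method for maintaining a minimum. Section~\ref{sec:ls} presents $LS$, and Section~\ref{sec:minor} derives the dichotomy for minor-closed classes.

\section{Background and Notation}

The graph $G=(V,E)$ has $n\ge2$ vertices and no loops or parallel edges. No edge enters $s$, and every vertex is reachable from $s$. The weight of $(u,v)$ is $w[u,v]$. Logarithms are binary. A nonempty set $S\subseteq V$ is {\em strong} if $G[S]$ is strongly connected. A union of strong sets with a common vertex is strong.

An algorithm keeps a set $F$ of {\em fixed} vertices, initially $\{s\}$. For $x\notin F$, the label $D[x]$ is the least weight of a path from $s$ to $x$ whose other vertices are all fixed. The vertex $x$ is {\em discovered} if $D[x]<\infty$. An edge is {\em visible} if its tail is fixed.

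A {\em label-setting algorithm} knows the unweighted graph and takes two kinds of actions until $F=V$.
\begin{itemize}
\item It may make a {\em test}, which is any yes/no question about the weights of the visible edges.
\item It may fix a vertex $x$. On every input, $D[x]=cost[x]$ must hold at that moment.
\end{itemize}
Each action is determined by $G$ and the outcomes of the earlier tests. Our lower bounds allow arbitrary tests. Our algorithm only compares path weights, and it maintains $D$ by relaxing the edges from each newly fixed vertex to non-fixed vertices.

An algorithm with {\em lookahead} $\rho$ sees more. For it, an edge is visible if one of its ends is within $\rho$ hops of a fixed vertex, ignoring directions. Dijkstra's algorithm and $SP_1$ need no lookahead. The rules of $SP_2$, $SP_3$ and Crauser et al.\ \cite{crauser} use lookahead $1$, and the IN and OUT rules of Kainer and Tr\"aff \cite{kt} use lookahead $2$.

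We now define the parameter. A set $X\subseteq V$ is a {\em spoke set} if there are a set $A\subseteq V$ and a {\em hub} $r\notin X$ such that:
\begin{itemize}
\item $s\in A$, and all of $A$ is reachable from $s$ in $G[A]$;
\item every $x\in X$ has an incoming edge from $A$;
\item for every $x\in X$ there is a strong set $W_x$ with $r\in W_x$, $W_x\cap A=\emptyset$ and $W_x\cap X=\{x\}$.
\end{itemize}
The {\em spoke number} $\kappa=\kappa(G)$ is the largest size of a spoke set. Subsets of spoke sets are spoke sets. Acyclic graphs have $\kappa=0$, and $\kappa(B_k)=k$. Lemma~\ref{lem:minor} shows that this definition agrees with the one by minors.

\section{Lower Bounds: Using Spokes}\label{sec:lower}

A {\em search order} is an ordering of $V$ that starts with $s$ and in which every other vertex has an incoming edge from an earlier vertex. Haeupler et al.\ \cite{hhrtt} count search orders to bound the cost of sorting distances. A label-setting algorithm need not tell all of them apart. We call two search orders {\em separated} if some strong set has a different first vertex in each.

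Let $G^{(\rho)}$ be obtained from $G$ by replacing every edge with a directed path of $2\rho+3$ edges.

\begin{lemma}\label{lem:sep}
Suppose that $G$ has $N$ pairwise separated search orders. Then every label-setting algorithm makes at least $\log N$ tests on $G$ for some weights. The same holds for every algorithm with lookahead $\rho$ on $G^{(\rho)}$.
\end{lemma}
\begin{proof}
In both cases, regard an edge $(u,v)$ of $G$ as a path of $\ell$ edges, where $\ell=1$ or $\ell=2\rho+3$. The middle edge of this path is invisible until $u$ is fixed. For $\ell=1$ this is the definition. Otherwise, all vertices within $\rho$ hops of its ends are interior to the path, and none of these is discovered before $u$ is fixed.

Take a search order, and let $p(v)$ be the position of $v$, with $p(s)=0$. Give the path for $(u,v)$ total weight $\max(1,p(v)-p(u))$. Each of its edges other than the middle one gets weight $\delta=1/(n\ell)$. Then $cost[v]=p(v)$ for all $v\in V$.

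We claim that in every strong set $S$ of $G$ the algorithm fixes the vertex of least position first. Suppose that it fixes $v$ first, and that $u\in S$ has $p(u)<p(v)$. Choose a path from $u$ to $v$ in $G[S]$. None of its middle edges has been visible so far. Lower their weights to $\delta$. On the new input the algorithm acts identically until it fixes $v$, and $D[v]$ is still $p(v)$. But now $cost[v]<p(u)+1\le p(v)$, a contradiction.

Thus separated orders lead to different executions, and so to different leaves of a binary decision tree.
\end{proof}

\begin{theorem}\label{thm:lower}
The following lower bounds hold for the worst case number of tests of any label-setting algorithm.\\
(a) Every graph $G$ requires $\log(\kappa(G)!)$ tests.\\
(b) For $2\le k\le n-2$, some graph with $n$ vertices, at most $3n$ edges and spoke number $k$ requires $\Omega(n\log k)$ tests.\\
(c) For $n\ge4$, some graph with $n$ vertices and at most $3n$ edges, which becomes acyclic when one edge is deleted, requires $\log((n-3)!)$ tests.\\
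The same numbers of tests are required with lookahead $\rho$ when each graph $G$ is replaced by $G^{(\rho)}$.
\end{theorem}
\begin{proof}
(a) Let $X$ be a largest spoke set. List $A$ in the order of a search of $G[A]$, then $X$ in any order, and extend the list to a search order. Consider two orderings of $X$ that first differ at position $j$. Let $X'$ be the set of spokes from position $j$ on, which is the same in both. The set $\bigcup_{x\in X'}W_x$ is strong, and it avoids $A$ and $X\setminus X'$. Its first vertex is the $j$th spoke. So we have $\kappa!$ pairwise separated orders.

(b) Take $m=\lfloor (n-1)/(k+1)\rfloor$ copies of $B_k$ that share their source, and attach the remaining vertices to $s$ as sinks. A spoke set and its hub lie in one copy, so $\kappa=k$. Ordering the spokes of each copy independently gives $(k!)^m$ pairwise separated orders.

(c) Use the edges $(s,x_j)$, $(x_j,t)$ and $(r,x_j)$ for $1\le j\le n-3$, and the edge $(t,r)$. Every cycle contains $(t,r)$, and the $x_j$ form a spoke set.
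\end{proof}

For constant $\rho$, subdividing the graph in (c) multiplies its size by a constant, and one edge still meets every cycle. Hence no strengthening of $SP_1$, $SP_2$ or $SP_3$ with constant lookahead makes $o(n\log n)$ comparisons on all sparse graphs that are one edge away from acyclic.

\section{Procedure $Order$: Using Two Trees}\label{sec:order}

We now turn to the upper bound. The first step is to find structure in a graph without large spoke sets. Given a list and a set $S$, a {\em run} of $S$ is a maximal block of consecutive entries that belong to $S$.

Lists in which every set of a family has few runs are a standard tool in range searching \cite{cw}. For connected sets in undirected graphs, the VC-dimension is governed by the number of leaves of a spanning tree \cite{kranakis}. A directed graph calls for two trees. We combine them by the theorem of Sands, Sauer and Woodrow \cite{ssw} on two partial orders, and we include its algorithmic proof (see \cite{fleiner}).

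\begin{lemma}\label{lem:order}
At any point of an execution, let $C$ be a strong set of non-fixed vertices and let $Y\subseteq C$ consist of discovered vertices. In polynomial time and without tests, we can list $Y$ so that every strong set $S\subseteq C$ has at most $2(\kappa+1)^2$ runs.
\end{lemma}
\begin{proof}
Pick $r\in C$. We may assume that $Y\not\subseteq\{r\}$. Let $T_1$ and $T_2$ be spanning trees of $G[C]$ with root $r$, directed away from $r$ and toward $r$ respectively.

Start with $Z=Y\setminus\{r\}$. Throughout, let $K$ be the set of members of $Z$ with no proper $T_1$-descendant in $Z$. While some $y\in K$ has a proper $T_2$-descendant $y'\in K$, remove $y$ from $Z$. Such a removal takes no other vertex out of $K$. Every removed vertex remains a $T_2$-ancestor of a member of $K$, because the $T_2$-ancestors of $y$ are also $T_2$-ancestors of $y'$.

At the end, no member of $K$ is a proper ancestor of another in either tree. For $x\in K$, let $W_x$ consist of the $T_1$-path from $r$ to $x$ and the $T_2$-path from $x$ to $r$. These sets show that $K$ is a spoke set, with $A=F$. So $|K|\le\kappa$. Moreover, the $2|K|$ paths cover $Y$: the $T_1$-paths cover $Z$ and $r$, and the $T_2$-paths cover the removed vertices.

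Assign each vertex of $Y$ to one path that contains it. List the vertices assigned to each path in their order along it, and concatenate these lists.

Suppose that a strong set $S\subseteq C$ has $t\ge2$ runs in the list of a path $P$. For $1\le j<t$, choose a listed vertex $z_j\notin S$ between runs $j$ and $j+1$. Let $P_j$ be the part of $P$ from the end of run $j$ to the start of run $j+1$. Then $S\cup P_j$ is strong and avoids $F$, and it contains $z_j$ but no other chosen vertex. So the $z_j$ form a spoke set, with $A=F$ and any vertex of $S$ as the hub. Hence $t\le\kappa+1$, and the total number of runs is at most $2\kappa(\kappa+1)$.
\end{proof}

We call this procedure $Order$. Its guarantee covers all strong subsets of $C$, so a list stays useful however the execution continues.

\section{Procedure $Filter$: Using Runs}\label{sec:filter}

This section does not refer to graphs. A {\em $q$-process} is a sequence of steps on distinct keys from a totally ordered set. In each step some live keys die and then new keys are born, leaving at least one live key. A procedure $Order$ lists any set of currently live keys, without comparisons, so that after every later step the live keys have at most $q$ runs in the list. We want to know the smallest live key after each step.

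For a fixed set of keys this is easy. We list the set with $Order$ and build the Cartesian tree of the list, using at most two comparisons per key. The tree gives the minimum of any interval without further comparisons \cite{gbt}. We call the result a {\em table}. Runs only shrink or split, so a key that is the minimum of its run remains so until it dies.

The difficulty is that keys arrive over time. Merging tables as in the logarithmic method \cite{bs} costs logarithmically many comparisons per key. We avoid this by building a table only when we expect most of its keys to die before the next merge.

A {\em pool} is a sequence of sets, one after each step, such that each set consists of live keys and contains the smallest live key. Its {\em size} is the largest cardinality of these sets. A key {\em enters} the pool when it is in the current set but not in the previous one, if there is one. The {\em load} of the pool is the total number of entries. Procedure $Filter$ receives a pool of size at most $M$, step by step, and produces a smaller pool.

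Let $M\ge2$ and $L=\lfloor\log M\rfloor+1$. The procedure works in {\em epochs}. In each step it {\em accepts} those keys of the input set that it has not yet accepted in this epoch. If this would bring the total for the epoch above $2M$, it instead discards all its data, starts a new epoch, and accepts the whole input set. Within an epoch it keeps a buffer, a binary heap, and the following objects.
\begin{itemize}
\item A {\em batch} is a list of $qL^3$ keys, cut into $qL^2$ {\em cells} of $L$ consecutive keys. The smallest key of a cell is its {\em leader}. Cells and leaders never change.
\item A {\em group} of rank $j$ descends from $2^j$ batches and holds some of their cells. When the group is formed, we list the leaders of its cells with $Order$. We cut this list into {\em chunks} of $2^j$ cells, of which the last may be shorter. A chunk is initially {\em closed}.
\end{itemize}
One step is shown in Fig.~\ref{fig:filter}. After Part~1, all leaders in closed chunks are live, so $Order$ is applied only to live keys. The heap holds at most one copy of any key.

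\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}\small\sf
\begin{tabbing}
xx\=xx\=xx\=\kill
// Part 1: deaths\\
delete dead keys from the buffer and the heap;\\
{\bf forall} closed chunks with a dead leader {\bf do}\\
\> mark the chunk open;\\
\> build one table on the live keys of its cells;\\[3pt]
// Part 2: arrivals\\
add the newly accepted keys to the buffer;\\
{\bf while} the buffer has at least $qL^3$ keys {\bf do}\\
\> remove $qL^3$ keys and list them with $Order$;\\
\> cut this batch into cells and find their leaders;\\
\> insert the leaders in the heap;\\
\> form a group of rank $0$ from these cells;\\
\> {\bf while} two groups have the same rank $j$ {\bf do}\\
\>\> move the live keys of their tables to the heap;\\
\>\> form a group of rank $j+1$ from the cells\\
\>\>\> of their closed chunks;\\
\>\> discard the two groups and their tables;\\[3pt]
// Part 3: output\\
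{\bf return} the buffer, the minimum of the heap,\\
\> and the minimum of each live run of each table;
\end{tabbing}
\end{minipage}}
\caption{One step of procedure $Filter$ within an epoch.\label{fig:filter}}
\end{figure}

Moving a key to the heap is expensive. The next lemma shows that it is rare.

\begin{lemma}\label{lem:moved}
When a group of rank $j$ is merged, its tables contain at most $4qL2^j$ live keys.
\end{lemma}
\begin{proof}
Call an interval of a list {\em mixed} if it contains both a live and a dead key. A list made by $Order$ has at most $2q$ adjacent pairs of a live and a dead key. So among any disjoint intervals of the list, at most $2q$ are mixed.

Consider the cell of a live key in one of the tables. If its leader is dead, the cell is a mixed interval of its batch. The $2^j$ batches have at most $2q2^j$ such cells. If its leader is live, then its chunk is a mixed interval of the list of leaders, because an open chunk has a dead leader. There are at most $2q$ such chunks, and they hold at most $2q2^j$ cells. Each cell has $L$ keys.
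\end{proof}

\begin{lemma}\label{lem:filter}
Given a pool of size at most $M$ and load $I$ in a $q$-process, $Filter$ makes $O(I)$ comparisons and produces a pool of size at most $2q^2L^3$ and load $O(I)$. The hidden constants do not depend on $q$ or $M$.
\end{lemma}
\begin{proof}
The smallest live key is in the input set, so it has been accepted in the current epoch. It lies in the buffer, the heap, a table, or a cell of a closed chunk. In the last case it is the leader of the cell and lies in the heap. In every case it is returned. All returned keys are live, so the output is a pool.

An epoch has at most $M$ batches, and hence at most $L$ ranks occur. After a step there are at most $L$ groups, each with at most $qL^2$ chunks. So there are at most $qL^3$ tables, which return at most $q^2L^3$ keys. The buffer and the heap together return at most $qL^3$ keys.

Next, we count acceptances. Every acceptance is an entry into the input pool, except in a step that ends an epoch. Such a step accepts at most $M$ keys. The steps after the first step of the old epoch, up to and including this one, contain more than $M$ entries. Hence there are at most $2I$ acceptances.

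Finding leaders and building tables cost $O(1)$ comparisons per acceptance, since a cell is opened at most once. A batch is an ancestor of at most $L$ groups. By Lemma~\ref{lem:moved}, at most $4qL^2$ keys per batch are moved to the heap. Counting the leaders, there are at most $5qL^2$ heap insertions per batch, and no more deletions. Each costs $O(L)$ comparisons. The total of $O(qL^3)$ is proportional to the size of a batch.

Finally, within an epoch a key enters the output at most once through the buffer and at most once through a table. The minimum of the heap changes at most once per heap operation. So the output has load $O(I)$.
\end{proof}

We now apply $Filter$ to its own output. Let $f(x)=2(\log x+1)^5$. Fix an integer $c\ge2$ such that $f(x)<x$ and $f(f(x))\le\log x$ for all $x\ge c$. Given $n$ and $q\ge2$, define
\[
h=cq^5,\qquad \lambda=\min\{i\ge1 : \log^{(i)}n\le q\}.
\]

\begin{theorem}\label{thm:cascade}
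In a $q$-process, a pool of size at most $n^2$ and load $I$ can be turned online into a pool of size at most $h$ and load $2^{O(\lambda)}I$, using $2^{O(\lambda)}I$ comparisons.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:filter} as long as the size bound $M$ exceeds $h$. If $L\le q$, the new bound is at most $h$. Otherwise it is at most $f(M)$. By the choice of $c$, there are $O(\lambda)$ applications, and each multiplies the load by at most a constant.
\end{proof}

\section{Algorithm $LS$: Using Strong Components}\label{sec:ls}

The rule by which $LS$ fixes vertices is the usual one, restricted to a part of the graph.

\begin{lemma}\label{lem:safe}
Let $U$ be a nonempty set of non-fixed vertices such that every edge entering $U$ from outside has a fixed tail. If $v$ has the least label in $U$, then $D[v]=cost[v]$.
\end{lemma}
\begin{proof}
Let $u$ be the first vertex of $U$ on a shortest path to $v$. Its predecessor on the path is fixed. Hence $D[v]\le D[u]=cost[u]\le cost[v]$.
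\end{proof}

The algorithm is shown in Fig.~\ref{fig:ls}. It is a sequence of {\em attempts}, each with a guess $q$ for the bound in Lemma~\ref{lem:order}. The recursion is the one that defines a loop nesting forest \cite{ramalingam}, with headers chosen by label. Because of the topological order, the set $C$ satisfies the hypothesis of Lemma~\ref{lem:safe} whenever $Fix(C)$ is called. So does the non-fixed part of $C$ during a run of Dijkstra's algorithm. Thus $LS$ fixes vertices correctly.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}\small\sf
\begin{tabbing}
xx\=xx\=xx\=\kill
$F:=\{s\}$; relax the edges leaving $s$; $q:=2$;\\
{\bf while} $F\ne V$ {\bf do} \quad // one attempt\\
\> {\bf forall} strong components $C$ of $G-F$,\\
\>\> in topological order, {\bf do} $Fix(C)$;\\
\> $q:=q^2$;\\[4pt]
{\bf procedure} $Fix(C)$\\
\> {\bf if} $|C|\le h$ {\bf then}\\
\>\> fix all of $C$ by Dijkstra's algorithm on $C$,\\
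\>\>\> starting from the current labels;\\
\>\> {\bf return};\\
\> {\bf if} $C$ has more than $q$ runs in a list in use\\
\>\> {\bf then} abandon the attempt, keeping $F$ and $D$;\\
\> find a vertex $v\in C$ of least label; \quad $(*)$\\
\> fix $v$ and relax its edges to non-fixed vertices;\\
\> {\bf forall} strong components $C'$ of $G[C\setminus\{v\}]$,\\
\>\> in topological order, {\bf do} $Fix(C')$;
\end{tabbing}
\end{minipage}}
\caption{Algorithm $LS$. An abandoned attempt resumes at the statement that squares $q$.\label{fig:ls}}
\end{figure}

It remains to implement $(*)$. Theorem~\ref{thm:cascade} handles one shrinking sequence of components, but the recursion branches. We split it into heavy paths \cite{st}, and we pass tables to the side branches so that they do not pay again for every key. We identify a call with its set $C$, and call it {\em large} if $|C|>h$.

{\em Stages and lines.} Let $n_0=n$, and while $n_i>h$ let
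\[
n_{i+1}=\max(h,\;q\lceil\log n_i\rceil).
\]
If $\lceil\log n_i\rceil\le q$ then $n_{i+1}=h$. Otherwise $n_{i+1}\le\max(h,f(n_i))$. So the sequence decreases and has $O(\lambda)$ terms. A call is in {\em stage} $i$ if $n_{i+1}<|C|\le n_i$. The calls of one stage form a forest. If a call has children in this forest, one of largest size is its {\em heir}, and the others are {\em light}. A {\em line} starts at a root of the forest or at a light call, and follows heirs to a leaf. A light call is at most half as large as its parent. Hence a call of stage $i$ has at most $\log n_i$ light ancestors in its stage, counting itself.

{\em Keys.} A root $C$ of a stage creates the key $(D[v],v)$ for every discovered $v\in C$. Any other call $C$ of the stage creates this key for every $v\in C$ whose label has decreased since the parent call began. Keys are ordered lexicographically. The {\em keys of} $C$ are the keys with vertex in $C$ that were created by $C$ or by an ancestor in its stage. The smallest of them names a vertex of least label in $C$.

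Along a line, each call is one step, and its keys are the live keys. We implement $Order$ by Lemma~\ref{lem:order}, placing keys with the same vertex next to each other. The check in Fig.~\ref{fig:ls} covers every list made by $Order$ that the call uses, and needs no comparisons. So each line is a $q$-process until the attempt is abandoned.

{\em Archives.} A light call builds a table, its {\em archive}, on those of its keys that are not in the archive of an ancestor. The input set of a call $C$ consists of its keys that are not yet archived, together with the minimum of every run of its keys in the archives of $C$ and of its ancestors in the stage. These sets form a pool along each line. The pool has size at most $n+e\le n^2$. We reduce it by Theorem~\ref{thm:cascade} to a pool of size at most $h$. The vertices named by the keys of the reduced pool are the {\em candidates}.

{\em The final heap.} Each line keeps a Fibonacci heap of vertices, which initially holds the candidates of its first call. When the line passes from $C$ to its heir $C'$, we do the following.
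\begin{enumerate}
\item If $C$ has a large child other than $C'$, discard the contents of the heap. Otherwise delete from the heap the vertices outside $C'$.
\item Decrease the heap values of the remaining vertices to their current labels.
\item Insert the candidates that are missing. If the heap would exceed $2h$ vertices, discard its contents first and insert all the candidates.
\end{enumerate}
The heap now holds only vertices of $C'$, including all candidates. Its minimum answers $(*)$.

\begin{lemma}\label{lem:attempt}
An attempt that relaxes $e'$ edges makes $O(n\log q)+(n+e')2^{O(\lambda)}$ comparisons, whether or not it is abandoned.
\end{lemma}
\begin{proof}
Consider stage $i$. Its roots are disjoint sets. The calls that contain a given vertex form a chain, so each key created below a root can be charged to a different relaxation. The stage therefore creates at most $n+e'$ keys. Each key is archived at most once, and the archives cost $O(n+e')$ comparisons.

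We bound the total load of the input pools of the stage. At a light call all keys are archived, so at most $q\log n_i$ keys enter. Different lines end in disjoint sets of more than $n_{i+1}$ vertices. So there are at most $n/n_{i+1}$ light calls, and they contribute at most $n$ entries. Any other entry happens when a key is created, or when it first becomes the minimum of its run in its archive. Each of these happens at most once per key. The total load is thus at most $n+2(n+e')$.

By Theorem~\ref{thm:cascade}, over all $O(\lambda)$ stages the filters make $(n+e')2^{O(\lambda)}$ comparisons. The total load $J$ of the reduced pools obeys the same bound.

In the final heaps, an insertion or a decrease costs $O(1)$ comparisons and a deletion costs $O(\log h)$, both amortized \cite{ft}. A deleted vertex was either fixed by $C$ itself or belongs to a child of $C$ that is not large. It lies in no later large call, so there are at most $n$ deletions in the attempt. Each decrease corresponds to a new key.

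An insertion is caused by an entry into a reduced pool or by a discard, and a discard causes at most $h$ insertions. The forest of all large calls has at most $n/h$ leaves, so at most $n/h$ calls have two large children. The discards in item~1 therefore cause at most $n$ insertions. A discard in item~3 requires more than $h$ entries since the previous discard or the first call of the line. These discards cause at most $J$ insertions. So the final heaps cost $O(n\log h)+(n+e')2^{O(\lambda)}$.

The calls that are not large are disjoint, and with Fibonacci heaps they cost $O(n\log h+e')$ in total. A relaxation makes one comparison, and $\log h=O(\log q)$. Abandoning the attempt only truncates the recursion, so all these counts remain upper bounds.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm $LS$ is a deterministic label-setting algorithm that runs in polynomial time and makes
\[
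O(n\log(\kappa+2))+e\,2^{O(\log^* n)}
\]
comparisons. For any fixed $i\ge1$, if it starts with $q=\max(2,\lceil\log^{(i)}n\rceil)$, it makes $O(e+n\log(\kappa+2)+n\log^{(i+1)}n)$ comparisons.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:order}, an attempt with $q\ge2(\kappa+1)^2$ is never abandoned. So the number $a$ of attempts is $O(\log\log(\kappa+4))$. Each attempt has at most $n$ calls, and each call takes polynomial time.

The terms $n\log q$ in Lemma~\ref{lem:attempt} double from one attempt to the next, and they sum to $O(n\log(\kappa+2))$. Every edge is relaxed in at most one attempt. The other terms therefore sum to $(an+e)g$ with $g=2^{O(\log^* n)}$. The first bound follows from $ag\le a^2+g^2$, $a^2=O(\log(\kappa+2))$ and $n\le e+1$.

With the larger initial value of $q$, every attempt has $\lambda\le i$, so $g$ is a constant. The terms $n\log q$ now sum to $O(n\log(\kappa+2)+n\log^{(i+1)}n)$.
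\end{proof}

The second bound and Theorem~\ref{thm:lower}(b) give the $\Theta(n\log k)$ bound stated in the introduction.

\section{A Dichotomy: Using Minors}\label{sec:minor}

A {\em minor} of $G$ is obtained by repeating the following operations:
\begin{itemize}
\item delete an edge, or a vertex other than $s$;
\item contract a directed cycle to one vertex;
\item contract an edge $(u,v)$ that is the only edge leaving $u$ or the only edge entering $v$ (a butterfly contraction).
\end{itemize}
A contracted vertex that includes $s$ becomes the source. After each operation we delete loops, repeated edges, edges entering the source, and unreachable vertices.

\begin{lemma}\label{lem:minor}
Taking a minor does not increase $\kappa$. For $k\ge1$, we have $\kappa(G)\ge k$ iff $B_k$ is a minor of $G$.
\end{lemma}
\begin{proof}
A spoke set of a subgraph is a spoke set of $G$. So suppose that a set $Z$ is contracted to a vertex $z$. Choose a {\em center} $o\in Z$ as follows: any vertex for a cycle, $v$ if $(u,v)$ is the only edge leaving $u$, and $u$ otherwise. Inside $Z$, the head of every entering edge reaches $o$, and so does $s$ if $s\in Z$. Also, $o$ reaches the tail of every leaving edge. Hence every walk through $z$ lifts to a walk through $o$.

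Take a spoke set $X$ of the contracted graph, with $A$, $r$ and the sets $W_x$. If $z\in A$, replace $A$ by the set of vertices reachable from $s$ in $G[(A\setminus\{z\})\cup Z]$. Otherwise, replace each $W_x$ that contains $z$ by the strong component of $o$ in $G[(W_x\setminus\{z\})\cup Z]$. This component contains $W_x\setminus\{z\}$. If $z=r$, use $o$ as the hub. If $z\in X$, follow an edge from $A$ into $Z$ and then a path in $Z$ to $o$. The first vertex of this path in the new $W_z$ replaces $z$ in $X$, and the earlier vertices join $A$. No other $W_x$ meets $Z$. In every case $G$ has a spoke set of size $|X|$. Since $\kappa(B_k)=k$, this also proves one direction of the equivalence.

Conversely, let $X$ be a spoke set of $G$ of size $k$. Each spoke has paths from and to $r$ that avoid $A$ and the other spokes. So $G-A$ contains an out-tree $T_1$ and an in-tree $T_2$, both with root $r$ and leaf set $X$. Keep only these trees, an out-tree of $G[A]$ with root $s$, and one edge from $A$ to each spoke.

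By contracting cycles, contract the strong component of $r$ in $(T_1\cup T_2)-X$. This component contains every vertex outside $X$ that lies in both trees. A remaining vertex that lies only in $T_1$ has one incoming edge, and one that lies only in $T_2$ has one outgoing edge. Contract these edges, working outward from $r$. Contract $A$ into $s$ in the same way. The result is $B_k$.
\end{proof}

We next compare $\kappa$ with other measures. For a vertex $a$, let $G_a$ be the graph on the children of $a$ in the dominator tree. It has an edge $(u,v)$ when $G$ has an edge from the subtree of $u$ to the subtree of $v$. The nesting width of $G$ is one more than the largest size of a strong component of any $G_a$ \cite[Theorem 4.1]{sbj}.

\begin{lemma}
(a) The spoke number is less than the nesting width.\\
(b) If the underlying undirected graph has no $K_{2,t}$ minor, then $\kappa<t$.\\
(c) Let $G$ consist of a directed path $v_1,\ldots,v_{n-1}$, any edges $(v_j,v_i)$ with $j>i$, and any edges leaving $s$. Then $\kappa\le2$, while the nesting width can be $n$.
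\end{lemma}
\begin{proof}
(a) Let $X$ be a nonempty spoke set and $S=\bigcup_{x\in X}W_x$. A proper dominator of a spoke lies in $A$, and hence outside $S$. Since $S$ is strong, it dominates all of $S$. So all spokes have the same parent $a$ in the dominator tree, and $S$ lies strictly below $a$. Paths within $S$ show that $X$ lies in one strong component of $G_a$.

(b) The underlying graph of $B_t$ is $K_{2,t}$. Apply Lemma~\ref{lem:minor}.

(c) Every strong set other than $\{s\}$ is an interval of the path. So there is at most one spoke on each side of the hub. If $G$ has all edges $(s,v_i)$ and the edge $(v_{n-1},v_1)$, then $G_s$ is strongly connected and has $n-1$ vertices.
\end{proof}

The dichotomy also holds in a model with no restriction on which weights may be read. Call a deterministic comparison-addition program {\em addition-optimal} on $G$ if, over nonnegative weights, its worst case number of additions is the least possible on $G$. We use two results of Cai \cite[Theorems 3.1 and 5.2]{cai}. First, this least number is the maximum, over search orders, of the number of edges $(u,v)$ with $u\ne s$ and $u$ before $v$. Second, let $H_k$ be $B_k$ with the edge $(s,r)$ added. Then every addition-optimal program on $H_k$ makes at least $\log k!$ comparisons in the worst case.

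\begin{theorem}\label{thm:dich}
Let $\mathcal G$ be a class of graphs closed under taking minors.\\
(a) If some $B_k$ is not in $\mathcal G$, then on every graph in $\mathcal G$ the algorithm $LS$ is addition-optimal and makes $O(n\log(k+1))+e\,2^{O(\log^* n)}$ comparisons.\\
(b) Otherwise, for every $n\ge3$, $\mathcal G$ contains a graph with $n$ vertices and at most $3n$ edges on which every label-setting algorithm, and every addition-optimal program, makes at least $\log((n-2)!)$ comparisons in the worst case.
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:minor}, every graph in $\mathcal G$ has $\kappa<k$. Apply Theorem~\ref{thm:main}, whose proof also allows zero weights. The algorithm fixes the vertices in a search order. It makes one addition for each edge $(u,v)$ with $u\ne s$ and $u$ fixed before $v$, and no others. So it is addition-optimal.

(b) Let $k=n-2$. Deleting $(r,x_{k+1})$ from $B_{k+1}$ and contracting $(s,x_{k+1})$ gives $H_k$, so $H_k\in\mathcal G$. Since $\kappa(H_k)\ge k$, the claim follows from Theorem~\ref{thm:lower}(a) and Cai's bound.
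\end{proof}

\section{Conclusions and Future Work}

We have shown that the linear bound for acyclic graphs extends, in comparisons and up to a factor $2^{O(\log^* n)}$, to every class of graphs with bounded spoke number. For label-setting algorithms it extends to no other minor-closed class. In between, $n\log\kappa$ is the correct worst case dependence on the spoke number.

Three questions remain open. The first is whether $O(e)$ comparisons suffice when $\kappa$ is bounded. The second is whether the running time can be brought close to the number of comparisons. The third concerns individual graphs. Let $N(G)$ be the largest number of pairwise separated search orders of $G$. Lemma~\ref{lem:sep} gives a lower bound of $\log N(G)$ tests, and we do not know whether $O(e+\log N(G))$ comparisons always suffice.

\end{document}
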